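# Capacity and Fault Tolerance of Bidirectional Retrieval in Sparse Hebbian Memories

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** When a sparse Hebbian memory is addressed with a fraction $p'$ of a stored address, its one-step capacity falls from $A$ to $p'A$. Here $A\approx0.69$ bits/synapse for binary storage and $A\approx0.72$ for incremental storage. We determine how much of this loss remains when the same matrix is read repeatedly in both directions. The memory is $n\times n$, the patterns are random, and a content pattern has $n^{\gamma+o(1)}$ active units, $0<\gamma<1$. An address has $\Theta(\ln n)$ active units for binary storage, and between $\omega(\ln n)$ and $n^{o(1)}$ for incremental storage.

Three threshold steps attain the high-fidelity capacity $A\min\{1,p'/\rho(\gamma)\}$, where $\rho(\gamma)<1$ is explicit and vanishes for $\gamma\ge1/2$. This is optimal among all procedures with $n^{o(1)}$ steps whose dendritic potentials carry Gaussian noise of relative size $n^{-o(1)}$. For binary storage and $\gamma>1/2$, two active units of the address suffice for the full capacity. We also give a rectangular memory with nonsparse addresses in which the loss disappears.

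## 1 Introduction and Overview

Matrix memories with Hebbian synapses [1, 2, 3] store a positive amount of information per synapse, and they can be addressed with incomplete patterns. Palm and Sommer [4] quantified the conflict between these two properties. For sparse patterns, one-step retrieval and vanishing errors, they found that an input containing a fraction $p'$ of the active address units permits the capacity

$$A(p')=p'A. \tag{1}$$

Here $A=\ln2$ for binary storage and $A=1/(2\ln2)$ for incremental storage. A memory that must respond to a tenth of an address thus gives up nine tenths of its capacity.

One may try to repair the address by sending the output back through the matrix [5, 6]. This helps in finite networks, but its asymptotic prospects look poor. Above the load (1), almost all active units in the first output are false alarms.

We show that such an output can nevertheless determine the address exactly. The false alarms are spread over many stored pairs, while the correct units all point to the same address. The outcome depends on the number $n^{\gamma+o(1)}$ of active content units, a parameter absent from (1). For square memories with $0<\gamma<1$ and the address activities specified in Sect. 2.1, we obtain

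$$A_{\rm it}(p')=A\,\min\{1,\;p'/\rho(\gamma)\}. \tag{2}$$

For $\gamma\ge1/2$ we have $\rho=0$, and (2) means $A_{\rm it}(p')=A$ for every $p'>0$. For $\gamma<1/2$,

$$\rho_{\rm bin}=\frac{1-2\gamma}{1-\gamma},\qquad 
\rho_{\rm inc}=\begin{cases}\dfrac{1-\sqrt\gamma}{1+\sqrt\gamma},&\gamma\le\frac14,\\[2mm]\dfrac{1-2\gamma}{2(1-\gamma)},&\frac14\le\gamma<\frac12 .\end{cases} \tag{3}$$

Three threshold steps attain (2), with no change to the learning rule. The matching upper bound allows $n^{o(1)}$ steps, real-valued activities and unlimited computation between steps. It assumes a small amount of noise in the dendritic potentials.

Section 2 defines the model. Section 3 analyzes three-step retrieval, and Sect. 4 proves the upper bound. Section 5 evaluates the capacities and treats two-unit inputs and nonsparse addresses. Earlier work is discussed in Sect. 6, and two auxiliary estimates are proved in the appendices.

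## 2 The Memory Model

We write $f\preceq g$ if $f\le n^{o(1)}g$, uniformly in any indices. We write $f\ll g$ if $f\le n^{-\delta}g$ for some fixed $\delta>0$ and all large $n$. "Whp" means with probability tending to one, and $\|\cdot\|$ is the Euclidean norm.

### 2.1 Patterns and Storage Process

The memory stores $M$ pairs $(x^\mu,y^\mu)\in\{0,1\}^m\times\{0,1\}^n$. All digits are independent. An address digit is $1$ with probability $p$, and a content digit with probability $q$. The sets of active units are $X^\mu$ and $Y^\mu$. The synaptic matrix is

$$W_{ij}=\varphi(N_{ij}),\qquad N_{ij}=\sum_\mu x_i^\mu y_j^\mu,$$

with $\varphi(N)=\min(N,1)$ for *binary storage* and $\varphi(N)=N$ for *incremental storage*.

Except in Sect. 5.3 we take $m=n$ and put $k=np$, $l=nq$. We assume $l=n^{\gamma+o(1)}$ with $0<\gamma<1$, and

- $k=\Theta(\ln n)$ for binary storage, the range in which [4] obtains a positive capacity;
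- $k/\ln n\to\infty$ and $k\preceq1$ for incremental storage, where the Gaussian approximation of [4] is valid.

Let $\nu=Mpq$ and $L=\ln(1/q)$, and let $i(q)$ be the binary entropy in bits. The *load* is

$$P=\frac{M\,i(q)}m\sim\frac{\nu L}{k\ln2}. \tag{4}$$

We assume that it has a finite positive limit. Then $\nu=\Theta(1)$ for binary storage, while $\nu\to\infty$ and $\nu\preceq1$ for incremental storage.

The pair to be retrieved is the first, and we drop its superscript. The input, or *cue*, is a set $S\subseteq X$ that contains each element of $X$ independently with a fixed probability $p'\in(0,1]$. The missing part is $U=X\setminus S$.

The *hi-fi requirement* of [4] says that the output differs from $y$ in $o(nq)$ digits on average. Under this requirement the information lost through errors is negligible, and the association capacity is the largest possible load.

### 2.2 Iterative Retrieval

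A *retrieval procedure* receives $S$ and makes $R$ steps. In each step it applies a real unit vector $u$ to the address layer, or a real unit vector $v$ to the content layer. It observes all dendritic potentials of the other layer,

$$W^{\mathsf T}u+\varepsilon\xi\qquad\text{or}\qquad Wv+\varepsilon\xi,$$

where $\xi$ is a fresh standard Gaussian vector. The inputs and the final output $\tilde Y$ may be arbitrary randomized functions of $S$ and the preceding observations.

We call the procedure *admissible* if $R\preceq1$ and $1/\varepsilon\preceq1$. The crosstalk produced by a unit vector is typically of order one or larger, so the noise may be a vanishing fraction of it. Some restriction on precision is needed, since one noiseless step with rapidly growing input components would read out the whole matrix.

We define $A_{\rm it}(p')$ as the supremum of the limiting loads, over $k$ and $M$, at which an admissible procedure is hi-fi.

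### 2.3 Three-Step Retrieval

Our construction uses two-state neurons and one global threshold in each step.

1. *Forward.* Let $T=\{j:\sum_{i\in S}W_{ij}\ge\Theta_1\}$.
2. *Backward.* Put $\tau=|T|/n$ and $v_j=1_T(j)-\tau$. Let $\hat X=S\cup\{i:\sum_jW_{ij}v_j\ge\Theta_2\}$.
3. *Forward.* Output $\tilde Y=\{j:\sum_{i\in\hat X}W_{ij}\ge\Theta_3\}$. If this set has more than $2nq$ elements, output the empty set.

The choice of $v$ is the zero average input condition of [4], applied to the feedback. The cutoff in step 3 prevents rare failures from dominating the mean error.

## 3 Analysis of the Retrieval Process

Put $p_1=1-e^{-\nu}$. Passing to a subsequence if necessary, define the *strength* of a complete address by

$$b=\lim\frac{k\ln(1/p_1)}L\quad\text{(binary)},\qquad b=\lim\frac k{2\nu L}\quad\text{(incremental)}. \tag{5}$$

Then $0<b<\infty$. The strength of the cue is $\lambda=p'b$. In this section we show that three steps suffice if $b>1$ and $\lambda>\rho$.

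We often use the following Chernoff bound. If $Z$ is a sum of independent variables with values in $[0,w]$, $w>0$, then

$$\operatorname{Prob}[Z\ge 6EZ+w\ln^2n]\le2^{-\ln^2n}. \tag{6}$$

This permits union bounds over polynomially many events. For example, whp all $N_{ij}\preceq1$.

### 3.1 Structure of the Addresses

Let $D_i=\{\mu\ge2:x_i^\mu=1\}$ and $d_i=|D_i|$. The set $D=\bigcup_{i\in S}D_i$ lists the other pairs whose addresses meet the cue. Appendix 1 shows that whp:

a) $c:=|S|\sim p'k$.

b) $qd_i=\nu(1+O(q^{1/3}))$ for all $i$, and the sets $D_i$ with $i\in S$ are disjoint.

c) $|X^\mu|\preceq1$ for all $\mu\ge2$, and every $i\notin S$ belongs to at most $\ln n$ of the sets $X^\mu$ with $\mu\in D$.

These properties involve only $S$ and $x^2,\dots,x^M$. For the rest of this section we fix addresses that satisfy them, both for $S$ and for $X$ in place of $S$ (the case $p'=1$). The columns of $W$ are then independent.

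### 3.2 The Forward Step

Let $f_1$ and $f_0$ be the probabilities that $j\in T$, given $y_j=1$ and $y_j=0$ respectively.

For **binary storage** take $\Theta_1=c-\frac12$. By b),

$$f_1=1,\qquad f_0=\prod_{i\in S}\bigl(1-(1-q)^{d_i}\bigr)=q^{\lambda+o(1)}. \tag{7}$$

For **incremental storage** the potential is $cy_j+B$, where $B$ is binomial with mean $c\nu+o(1)$ and variance $\sigma^2\sim c\nu$. We use the moderate deviation estimate for binomial variables:

$$\ln\operatorname{Prob}[B\ge EB+z]\sim-\frac{z^2}{2\sigma^2}\qquad\text{if } z/\sigma\to\infty,\quad z/\sigma^2\to0 .$$

Let $\Theta_1$ be a half-integer nearest to $c\nu+(1+s)c$, with $s>-1$ fixed. Since $c/(2\nu)\sim\lambda L$ and $\nu\to\infty$,

$$f_0=q^{(1+s)^2\lambda+o(1)},\qquad f_1=\begin{cases}1-o(1),&s<0,\\ q^{s^2\lambda+o(1)},&s>0.\end{cases} \tag{8}$$

The same formulae hold for the input $X$, with $b$ in place of $\lambda$. Thus *if $b>1$, a forward step from $X$ is hi-fi.* In the incremental case choose $-1<s<0$ with $(1+s)^2b>1$. This fixes $\Theta_3$.

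### 3.3 Threshold Setting

Write $\beta=1/(1-\gamma)$, so that $n=q^{-\beta+o(1)}$. Put $\kappa(s)=s$ for binary storage and $\kappa(s)=s(1+s)$ for incremental storage, and define

$$\beta_0(\lambda)=\max_{0\le s\le1}\,[\,1+s-\lambda\kappa(s)\,]. \tag{9}$$

For $\lambda\ge1$ this equals $1$. For $\lambda<1$ it equals $2-\lambda$ in the binary case. In the incremental case it equals $2-2\lambda$ for $\lambda\le1/3$, and $(1+\lambda)^2/(4\lambda)$ for $1/3\le\lambda\le1$.

Hence $\beta_0$ decreases strictly from $2$ to $1$ on $[0,1]$. For $\gamma<1/2$ the solution of $\beta_0(\rho)=\beta$ is (3). For all $\gamma$ and all $\lambda>0$ we obtain

$$\lambda>\rho\ \Rightarrow\ \beta>\beta_0(\lambda),\qquad\quad\lambda<\rho\ \Rightarrow\ \beta<\beta_0(\lambda). \tag{10}$$

Let $g=lf_1$ be the mean number of correct units in $T$. We claim that for $\lambda>\rho$ the first threshold can be chosen so that

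$$1\ll g,\qquad nf_0\ll g^2,\qquad f_0\ll f_1. \tag{11}$$

For binary storage this follows from (7), $\lambda>0$ and $\beta>2-\lambda$. For incremental storage take $s>0$. By (8) the third condition holds, and the first two follow from

$$\beta>1+s^2\lambda,\qquad\beta>2+2s^2\lambda-(1+s)^2\lambda .$$

If $\lambda\le1/3$, take $s=1$; both right sides are at most $\beta_0(\lambda)$. If $1/3<\lambda<1$, take $s=(1-\lambda)/(2\lambda)$; both equal $\beta_0(\lambda)$. If $\lambda\ge1$, any sufficiently small $s>0$ will do.

Condition (11) allows almost $g^2$ false alarms beside $g$ correct units. This is the source of the improvement over (1).

### 3.4 The Backward Step

Assume (11). By Chernoff bounds, whp

$$|T\cap Y|\sim g,\qquad |T|\le2(g+nf_0),\qquad |Y^\mu|\le2l\ \text{ for all }\mu.$$

Consequently

$$1+\sqrt{|T|}+q|T|\ll g. \tag{12}$$

Since $q|T|=\tau l$ and $g\le l$, we also have $\tau\to0$.

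For $i\notin S$ let $N^*_{ij}$ be the contribution to $N_{ij}$ of the pairs outside $D\cup\{1\}$. As $\varphi$ is nondecreasing and 1-Lipschitz,

$$W_{ij}=\varphi(N_{ij}^*)+x_iy_j\bigl[\varphi(N^*_{ij}+1)-\varphi(N^*_{ij})\bigr]+r_{ij},\qquad 0\le r_{ij}\le\sum_{\mu\in D}x_i^\mu y_j^\mu. \tag{13}$$

We estimate what the three terms contribute to $\sum_jW_{ij}v_j$.

**Background.** The set $T$ depends only on the contents indexed by $D\cup\{1\}$. Given these contents, the variables $\varphi(N^*_{ij})$, $j=1,\dots,n$, are independent and identically distributed. Their common mean cancels because $\sum_jv_j=0$.

They are dominated by binomial variables of mean at most $2\nu$, so their subexponential norm is at most some $K\preceq1$. By Bernstein's inequality [7, Thm. 2.8.2], the probability of a deviation $tK\|v\|$ is at most $2e^{-\Omega(t)}$ for $t\ge1$. Taking $t=\ln^2n$ gives, whp for all $i\notin S$,

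$$\Bigl|\sum_j\varphi(N_{ij}^*)v_j\Bigr|\preceq\|v\|\le\sqrt{|T|}. \tag{14}$$

**Pairs that meet the cue.** By c),

$$\Bigl|\sum_jr_{ij}v_j\Bigr|\le\ln n\cdot\max_{\mu\in D}\bigl(|Y^\mu\cap T|+2\tau l\bigr).$$

Condition on $y$ and on all counts $N_{hj}$ with $h\in S$. They determine $T$, and whp they are all $\preceq1$. Let $\mu\in D_h$. By symmetry within $D_h$, the digit $y_j^\mu$ is $1$ with conditional probability at most $N_{hj}/d_h\preceq q$, independently for different $j$. Thus (6) gives $|Y^\mu\cap T|\preceq q|T|+1$ for all $\mu\in D$, whp. The whole contribution is $\preceq q|T|+1$.

**Signal.** The middle term of (13) vanishes unless $i\in U$. For incremental storage its bracket equals $1$. For binary storage it is the indicator of $N^*_{ij}=0$. These indicators are independent over $j$ and independent of $(T,Y)$, and their mean is bounded away from zero. Whp, for every $i\in U$, the term therefore contributes at least

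$$(1-\tau)\,\Omega(|T\cap Y|)-2\tau l=\Omega(g).$$

Write $g=n^{\gamma'+o(1)}$, where $\gamma'$ is determined by (7) or (8). By (12), the threshold $\Theta_2=n^{\gamma'-\delta}$ with a sufficiently small $\delta>0$ separates $U$ from all units outside $X$. Hence $\hat X=X$ whp.

By Sect. 3.2, a forward step from $X$ makes $o(l)$ errors on average when $b>1$. In particular, whp it does not trigger the cutoff. On the exceptional events, whose probability is $o(1)$, there are at most $2l+|Y|$ errors. These events contribute $o(l)$ to the mean.

Finally, add noise with $\varepsilon=1/(k\ln n)$. For an unnormalized input $u$ its standard deviation is $\varepsilon\|u\|$. Whp it stays below $1/2$ at all neurons in steps 1 and 3, and so changes no decision. In step 2 it is absorbed in (14). We have proved:

**Proposition 1** *Under the assumptions of Sect. 2.1, if $b>1$ and $p'b>\rho(\gamma)$, then three-step retrieval with suitable thresholds restores the address exactly whp and is hi-fi. This holds without noise and with $\varepsilon=1/(k\ln n)$.*

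## 4 Information Theory of Iterative Retrieval

We now show that the two conditions of Proposition 1 cannot be relaxed. The crosstalk in $W$ consists of other stored pairs, so it cannot be treated as independent noise. We instead construct a reference matrix $W^0$ with two properties. It says no more about the content digits in question than the rows of the cue do. And no admissible procedure can distinguish it from $W$.

### 4.1 Undetectable Changes of the Matrix

**Proposition 2** *Fix a cue and a matrix $W^0$. Let $(\Delta,Y)$ be a random matrix and a random set, with*

$$E\|\Delta^{\mathsf T}u\|^2\le\eta,\qquad E\|\Delta v\|^2\le\eta$$

*for all fixed unit vectors $u,v$. Run a procedure either on $W^0$ or on $W^0+\Delta$. The two joint laws of $(Y,\tilde Y)$ have total variation distance at most $\sqrt{R\eta}/(2\varepsilon)$.*

*Proof.* Consider the joint law of $\Delta$, $Y$, the procedure's internal randomness and all observations. We compute the relative entropy of the run on $W^0$ with respect to the run on $W^0+\Delta$.

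By the chain rule, a step contributes $E\|\Delta^{\mathsf T}u\|^2/(2\varepsilon^2)$ or $E\|\Delta v\|^2/(2\varepsilon^2)$. The expectation is taken in the run on $W^0$, where the inputs are independent of $\Delta$. The total is thus at most $R\eta/(2\varepsilon^2)$. Pinsker's inequality gives the claim. ∎

### 4.2 The Reference Matrix

Suppose that an admissible procedure is hi-fi in one of the following cases.

- *Case I: $\lambda<\rho$.* Then $\gamma<1/2$. Let $J$ be the set of all columns.
- *Case II: $b<1$.* Give the procedure the complete address, from which it can generate its own cue. We may thus assume $S=X$, $U=\emptyset$ and $\lambda=b$. Let $J$ consist of the $\lceil1/q\rceil$ columns with the smallest error probabilities.

Put $l_J=q|J|$. In both cases $ql_J\ll1$, and the mean number of errors in $J$ is $o(l_J)$.

Fix $S$ and $x^2,\dots,x^M$ satisfying a)–c). Each $i\notin S$ then belongs to $U$ independently with probability at most $p$, and $U$ is independent of all contents.

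For a column $j$, let $z_j=(y_j^\mu)_{\mu\in D}$ and $C_j=(W_{ij})_{i\in S}$. The vector $C_j$ is a function of $(y_j,z_j)$. Define

$$\pi_j=\operatorname{Prob}[y_j=1\mid C_j].$$

We generate the remaining data in two stages.

1. Draw all content digits in columns outside $J$, and all contents with index outside $D\cup\{1\}$. For each $j\in J$ draw $C_j$ from its marginal law. Then, for $e=0$ and $e=1$, draw $z_j^e$ independently from the law of $z_j$ given $C_j$ and $y_j=e$. If this condition is impossible, put $z_j^e=0$.
2. Draw $U$. Independently for each $j\in J$, put $y_j=1$ with probability $\pi_j$, and set $z_j=z_j^{y_j}$.

This produces the correct joint law of the patterns.

Let $W^0$ agree with $W$ in the rows $S$ and in the columns outside $J$. For $i\notin S$ and $j\in J$ put

$$W^0_{ij}=\varphi\Bigl(N^*_{ij}+\sum_{\mu\in D}x_i^\mu z^0_{j\mu}\Bigr),\qquad H_{ij}=\sum_{\mu\in D}x_i^\mu\,(z^0_{j\mu}+z^1_{j\mu}).$$

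Both $W^0$ and $H$ are determined by stage 1. For the columns outside $J$, this uses $U=\emptyset$ in Case II. The difference $\Delta=W-W^0$ vanishes unless $i\notin S$ and $j\in J$, and there

$$|\Delta_{ij}|\le y_j\,\bigl(1_U(i)+H_{ij}\bigr). \tag{15}$$

### 4.3 Size of the Difference

All sums over $j$ now run over $J$. Put $\Psi=\sum_j\pi_j^2$. Appendix 2 gives

$$E\Psi\le|J|\,q^{\beta_0(\lambda)+o(1)}.$$

This is $\ll1$ by (10) in Case I, and because $\beta_0(b)>1$ in Case II. Also $E\sum_j\pi_j=l_J$. By Markov's inequality, whp

$$\Psi\ll1,\qquad\max_j\pi_j\le\sqrt\Psi,\qquad\sum_j\pi_j\preceq l_J. \tag{16}$$

Next consider the number of ones of $z_j^e$ in a block $D_h$, $h\in S$. Whp all these numbers are $\preceq1$. For incremental storage they are bounded by the entries of $C_j$. For binary storage each is either zero or a binomial variable of bounded mean, conditioned at most on being positive. That event has probability bounded away from zero, so (6) applies up to a constant factor.

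Given the $C_j$ and these numbers, the ones are placed uniformly in each block, independently over $j$ and $e$. Each digit $z^e_{j\mu}$ is then $1$ with probability $\preceq q$. Apply (6) to the sums $\sum_j\pi_jz^e_{j\mu}$ and use both parts of c). Whp,

$$K_1:=\max_j\sum_iH_{ij}\preceq1,\qquad K_2:=\max_i\sum_j\pi_jH_{ij}\preceq ql_J+\sqrt\Psi\ll1. \tag{17}$$

Fix an outcome of stage 1 satisfying (16) and (17), and take expectations over stage 2. For a unit vector $u$,

$$E\Bigl(\sum_{i\in U}|u_i|\Bigr)^2\le p+p^2n\preceq\frac1n,\qquad\Bigl(\sum_iH_{ij}|u_i|\Bigr)^2\le K_1\sum_iH_{ij}u_i^2 .$$

With (15) and the independence of $U$ and $y$, this yields

$$E\|\Delta^{\mathsf T}u\|^2\le2(p+p^2n)\sum_j\pi_j+2K_1K_2\ll1 .$$

For a unit vector $v$, bounding the Euclidean norm by the $\ell^1$ norm gives

$$\|\Delta v\|\le(|U|+K_1)\sum_jy_j|v_j|.$$

We have $E(|U|+K_1)^2\preceq1$. By independence of the $y_j$ and the Cauchy–Schwarz inequality,

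$$E\Bigl(\sum_jy_j|v_j|\Bigr)^2\le\sum_j\pi_jv_j^2+\Bigl(\sum_j\pi_j|v_j|\Bigr)^2\le\sqrt\Psi+\Psi .$$

Hence $E\|\Delta v\|^2\ll1$ as well. Proposition 2 applies with $\eta\ll1$. Since $R/\varepsilon^2\preceq1$, the runs on $W$ and $W^0$ are at total variation distance $o(1)$.

### 4.4 Retrieval Errors

Let $\mathcal E$ be the event that $l_J/2\le|Y\cap J|\le2l_J$ and that the output has at most $l_J/4$ errors in $J$.

In the run on $W$, the second condition holds whp by Markov's inequality. The first holds whp in Case I. In Case II we have $l_J\to1$, and $|Y\cap J|=1$ with probability tending to $1/e$. So the probability of $\mathcal E$ stays bounded away from zero.

In the run on $W^0$, the output is independent of stage 2 once stage 1 is fixed. The event $\mathcal E$ requires $|\tilde Y\cap J|\le3l_J$ and $|\tilde Y\cap Y\cap J|\ge l_J/4$. Condition on $\tilde Y$ and apply Markov's inequality. The probability of $\mathcal E$ is at most $12\max_j\pi_j$, which tends to zero by (16).

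This contradicts Sect. 4.3. We have proved:

**Proposition 3** *Under the assumptions of Sect. 2.1, if $b<1$ or $p'b<\rho(\gamma)$, then no admissible procedure is hi-fi.*

## 5 Model Performance

### 5.1 Capacity and Fault Tolerance

By (4) and (5),

$$P\sim\frac{\ln p_1\,\ln(1-p_1)}{b\ln2}\quad\text{(binary)},\qquad P\sim\frac1{2b\ln2}\quad\text{(incremental)}.$$

The numerator in the binary case has its maximum $(\ln2)^2$ at $p_1=1/2$. In both cases, therefore, the largest limiting load at strength $b$ is $A/b$, and it is attained for every $b>0$.

By Propositions 1 and 3, hi-fi retrieval is possible for $b>\max\{1,\rho/p'\}$ and impossible below this value. This proves the main result.

**Proposition 4** *For the square memories of Sect. 2.1 and the admissible procedures of Sect. 2.2,*

$$A_{\rm it}(p')=A\min\{1,\;p'/\rho(\gamma)\}\qquad(0<\gamma<1,\ \ 0<p'\le1).$$

*Every smaller positive load is achieved by three-step retrieval.*

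We have counted a synapse once although it is used in both directions. The capacity is the same if feedback requires separate synapses. Let only a fixed set $F$ of $\lceil n/\ln n\rceil$ content neurons project back, with their activity centered over $F$. In Sect. 3.4 the numbers $n,l,g$ for the content layer are then divided by $\ln n$, which does not affect (11) or (12). The feedback needs only $o(n^2)$ additional synapses.

### 5.2 Addressing with Two Units

A single active unit belongs to about $\nu/q$ stored addresses and cannot select one of them. Two units can be enough.

**Proposition 5** *Consider binary storage as in Sect. 2.1, with $\gamma>1/2$, $\nu\to\ln2$ and any limiting load below $\ln2$. Three-step retrieval from two randomly chosen active units of the address is hi-fi.*

*Proof.* The assumption on the load gives $b>1$, so it suffices to restore $X$. Take $\Theta_1=3/2$. Property b) holds whp for the complete address. By Chernoff bounds, whp $\tau\to1/4$, all $|Y^\mu|\sim l$, and $|Y^\mu\cap T|\sim l/2$ for all $\mu\in D$. Also $Y\subseteq T$.

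Given $D$, the mean number of units outside $S$ that lie in two addresses indexed by $D$ is at most $n(p|D|)^2\preceq n/l^2\ll1$. By b), the units of $U$ lie in none. So whp each $i\notin S$ lies in at most one $X^\mu$ with $\mu\in D\cup\{1\}$.

The background (14) is $\preceq\sqrt n\ll l$. The events $N^*_{ij}=0$ have probability $\frac12+o(1)$. They are independent over $j$, and independent of the contents indexed by $D\cup\{1\}$. If $i\in X^\mu$ for such an index $\mu$, this pair therefore adds

$$\sum_{j\in Y^\mu}1[N^*_{ij}=0]\,v_j=\tfrac12\bigl(|Y^\mu\cap T|-\tau|Y^\mu|\bigr)+o(l)$$

to the potential, whp uniformly in $i$. The value is $3l/8+o(l)$ for $\mu=1$ and $l/8+o(l)$ for $\mu\in D$. The threshold $\Theta_2=l/4$ gives $\hat X=X$ whp. ∎

### 5.3 Nonsparse Address Patterns

For nonsparse addresses, Palm and Sommer use the covariance rule

$$W_{ij}=\sum_\mu(x_i^\mu-p)(y_j^\mu-q).$$

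At $p=1/2$ they find the reduction factor $p'^2$. A large content layer removes this loss too. We use the three steps of Sect. 2.3 without noise, with the inputs $1_S$, $1_T$ and $1_{\hat X}-p$.

**Proposition 6** *Fix $p\in(0,1/2]$, $p'\in(0,1]$ and $\delta>0$. Let $m\to\infty$, $q=(\ln m)^{-2}$ and $n\ge m^{1+\delta}$. With the covariance rule, three-step retrieval is hi-fi at every limiting load $0<P<1/(2\ln2)$.*

*Proof.* Put $b=1/(2P\ln2)>1$, so that $m/(Mq)\sim2bL$.

For the input $u=1_S$ or $u=x-p$, the forward potential is $\sum_\mu c_\mu(y_j^\mu-q)$, where $c_\mu=\sum_iu_i(x_i^\mu-p)$. Let $\sigma^2=q(1-q)\sum_{\mu\ge2}c_\mu^2$. By the inequalities of Hoeffding and Chebyshev, whp

$$\max_{\mu\ge2}|c_\mu|\le\sqrt m\ln m,\qquad\sigma^2\sim Mq\,p(1-p)\|u\|^2,\qquad c_1^2/\sigma^2\sim2\lambda L.$$

Here $\lambda=(1-p)p'b$ for $u=1_S$, and $\lambda=b$ for $u=x-p$.

Fix the $c_\mu$. By the Berry–Esseen theorem, the distribution function of the crosstalk is Gaussian up to an error $m^{-1/2+o(1)}$. This is smaller than every fixed power of $q$. Hence (8) holds for the threshold $(1+s)c_1$. In particular a forward step from the complete address is hi-fi, and it remains to restore $X$.

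In step 1 choose $s>0$ with $(1+2s)\lambda>1$. Then $f_0=o(qf_1)$. Writing $q_\mu=\operatorname{Prob}[y_j^\mu=1\mid j\in T]$, we get $q_1\to1$. Moreover $\operatorname{Prob}[j\in T]\ge q^{O(1)}$.

For $\mu\ge2$, setting $y_j^\mu=1$ moves the potential by at most $|c_\mu|$. This changes the firing probability by at most $m^{-1/2+o(1)}$, so $q_\mu\le2q$.

Conditioned on $j\in T$, the law of $(y_j^\mu)_\mu$ has relative entropy $-\ln\operatorname{Prob}[j\in T]=O(L)$ with respect to its unconditioned product law. This bounds the sum of the relative entropies of the marginals. For $\mu\ge2$ each of these is at least $(q_\mu-q)^2/(4q)$. Thus

$$\sum_{\mu\ge2}(q_\mu-q)^2=O(qL).$$

Put $G_\mu=\sum_{j\in T}(y_j^\mu-q)$. Whp $|T|\ge m^{1+\delta/2}$ and $G_1\sim|T|$. Given such a $T$, the columns are independent, so

$$E\sum_{\mu\ge2}G_\mu^2\le O(qL)|T|^2+2Mq|T|=O(qL)|T|^2 .$$

By Markov's inequality, whp $\sum_{\mu\ge2}G_\mu^2\le q^{3/4}|T|^2$.

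The backward potential at $i\notin S$ is $(x_i-p)G_1+\sum_{\mu\ge2}(x_i^\mu-p)G_\mu$. The digits $x_i^\mu$ in the last sum are independent of all the $G_\mu$. By Hoeffding's inequality, that sum exceeds $|T|/4$ in absolute value with probability at most $2\exp(-q^{-3/4}/8)=o(1/m)$. The threshold $(\frac12-p)|T|$ therefore gives $\hat X=X$ whp. The exceptional events are handled by the cutoff, as in Sect. 3.4. ∎

## 6 Discussion

### 6.1 Hetero-association

Table 1 lists the fraction of the address that is needed for the full capacity.

| | $\gamma=1/9$ | $\gamma=1/4$ | $\gamma=1/3$ | $\gamma\ge1/2$ |
|---|---|---|---|---|
| one step, either storage [4] | 1 | 1 | 1 | 1 |
| three steps, binary | 7/8 | 2/3 | 1/2 | any $p'>0$ |
| three steps, incremental | 1/2 | 1/3 | 1/4 | any $p'>0$ |

TABLE 1. Smallest $p'$ that causes no asymptotic loss of capacity in the square memories of Sect. 2.1.

Palm and Sommer illustrate (1) by incremental storage with half an address, which gives $0.36$ bits/synapse. With feedback the same matrix gives $0.72$ as soon as $\gamma\ge1/9$. For $\gamma\ge1/2$ the gain over (1) is the factor $1/p'$, which can be arbitrarily large.

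On the other hand, $\rho(\gamma)\to1$ as $\gamma\to0$. The linear law (1) is thus recovered in the limit of very sparse contents, however an admissible procedure iterates. For fault tolerance it pays to code the contents much less sparsely than the addresses.

The results are asymptotic, and we make no claim about the sizes at which they become visible. The upper bound does not cover exactly noiseless potentials, direct access to the whole matrix, or activities outside the ranges of Sect. 2.1.

### 6.2 Relations to Other Approaches

The memory model, the fidelity requirement and the zero average input condition are taken from [4]. One-step retrieval from the binary memory is analyzed for general pattern activities in [8].

Bidirectional retrieval goes back to Kosko [5]. The closest earlier work is the crosswise bidirectional retrieval of Sommer and Palm [6, 9]. They discuss capacity limits, analyze the first retrieval step and demonstrate improved performance in experiments. Knoblauch and Palm [10] study iterative retrieval together with block coding. To our knowledge, none of these works proves an asymptotic improvement of (1) or determines the trade-off for iterative retrieval.

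A stored pair is a planted biclique, and our backward step uses two ideas from the planted clique problem. One is Kučera's degree test [11]. The other is the restriction to the common neighbors of known clique vertices, used by Alon, Krivelevich and Sudakov [12]. In our setting the background consists of other bicliques of the same size, which is why the centering and the estimates for $D$ are needed.

The function $(1-\gamma)\rho_{\rm inc}(\gamma)$ is the detection boundary of Ingster [13] and of Donoho and Jin [14] for sparse Gaussian mixtures. The same Gaussian exponents occur here because both problems are governed by the sum $\Psi$ of squared posterior probabilities.

Proposition 2 is the usual relative entropy argument for adaptive measurements; compare [15]. Related lower bounds are known for statistical queries to a single planted biclique [16] and for exact matrix–vector queries to a spiked Gaussian matrix [17]. Both assume an independent background. The two-stage construction of Sect. 4.2 makes the argument applicable to the Hebbian matrix itself.

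### 6.3 Summary

- For the square memories of Sect. 2.1, feedback replaces the factor $p'$ by $\min\{1,p'/\rho(\gamma)\}$. For $\gamma\ge1/2$, any fixed fraction of the address permits the full capacity.
- Three threshold steps achieve this. Under the noise assumption of Sect. 2.2, nothing further is gained from $n^{o(1)}$ steps, graded activities or computation between the steps.
- For binary storage and $\gamma>1/2$, the capacity $\ln2$ is available from two active address units.
- For nonsparse addresses, the rectangular memory of Proposition 6 reaches $1/(2\ln2)$ for every fixed $p'>0$.

## Appendix 1

**Proposition 7** *Under the assumptions of Sect. 2.1, properties a)–c) of Sect. 3.1 hold whp.*

*Proof.* The size of $S$ is binomial with mean $p'k\to\infty$. This gives a).

Each $d_i$ is binomial with mean $\nu/q-p$. A relative deviation larger than $q^{1/3}$ has probability at most $2\exp(-\Omega(q^{-1/3}))$, so a union bound over $i$ applies. Given $S$, the probability that another address contains two cue units is at most

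$$Mp^2c^2=\nu c^2k/l\ll1 .$$

This proves b).

Since $M\le n^2$ for large $n$, the first part of c) follows from (6). Given $S$ and $D$, the number of addresses indexed by $D$ that contain a fixed $i\notin S$ is binomial with mean $p|D|\preceq1/l\ll1$. It exceeds $\ln n$ with probability at most $(p|D|)^{\ln n}=o(1/n)$. ∎

## Appendix 2

**Proposition 8** *If a)–c) hold and $\lambda<1$, then $E\pi_j^2\le q^{\beta_0(\lambda)+o(1)}$.*

*Proof.* Let $E_1$ denote expectation given $y_j=1$. Let $\Lambda$ be the likelihood ratio of $C_j$ for $y_j=1$ against $y_j=0$, and let $s\in(0,1]$ attain the maximum in (9). By Bayes' formula,

$$E\pi_j^2=E[\pi_jy_j]=qE_1\pi_j,\qquad\pi_j\le\min(1,2q\Lambda)\le(2q\Lambda)^s .$$

For binary storage, $y_j=1$ implies $\Lambda=1/f_0=q^{-\lambda+o(1)}$ by (7). The claim follows.

For incremental storage, given $y_j=1$, the entries of $C_j$ are $1+B_i$, $i\in S$. The $B_i$ are independent binomial variables with parameters $d_i$ and $q$. Hence

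$$\Lambda=\prod_{i\in S}\frac{(B_i+1)(1-q)}{(d_i-B_i)\,q}.$$

The probability that some $B_i$ exceeds $q^{-1/2}$ is smaller than every fixed power of $q$, and on this event we use $\pi_j\le1$. Otherwise b) and $cq^{1/3}\to0$ give

$$\Lambda\le2\prod_{i\in S}(1+w_i),\qquad w_i=\frac{B_i+1-\nu}{\nu}.$$

The fourth derivative of $(1+w)^s$ is nonpositive. Thus, for $w>-1$,

$$(1+w)^s\le1+sw-\frac{s(1-s)}2w^2+\frac{s(1-s)(2-s)}6w^3 .$$

Since $EB_i=\nu+o(1)$ and $\nu\to\infty$, we have $Ew_i\sim1/\nu$, $Ew_i^2\sim1/\nu$ and $Ew_i^3=O(\nu^{-2})$. Therefore

$$E\prod_{i\in S}(1+w_i)^s\le\exp\Bigl(\bigl(s(1+s)+o(1)\bigr)\frac c{2\nu}\Bigr)=q^{-\lambda\kappa(s)+o(1)}.$$

It follows that $E\pi_j^2\le q^{1+s-\lambda\kappa(s)+o(1)}$, as claimed. ∎
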